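# Memory, aim and precision in noiseless linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner reads exact linear measurements of a uniformly random unit vector in $\mathbb R^d$ once, and keeps $Ad^2$ bits between them. We let it aim each row adaptively, with $B$ bits of control per coordinate; standard Gaussian rows have $B=0$. Let $\Delta\ge B$ solve $(\Delta-B)^3=6A\Delta^2$. For fixed $\delta>0$ and large $d$, angular error $\epsilon\le1/10$ with probability $2/3$ requires at least $d\log_2(1/\epsilon)/((1+\delta)\Delta+C_\delta)-d$ measurements. When $A\to\infty$ and $\Delta\ll\log(1/\epsilon)\ll Ad$, the optimal number is $(1+o(1))\,d\log_2(1/\epsilon)/\Delta$. If also $\Delta\gg\log d$, then $Ad^2$ qubits do no better, provided the rows are Gaussian with means fixed in advance and the success probability is $1-o(1)$.

## 1 Aimed observations and finite memory

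An exact equation stays useful only as far as its coefficients are remembered. The main theorem of [1] makes this quantitative: with $Ad^2$ bits and standard Gaussian rows, accuracy $\epsilon$ costs $\Omega_A(d\log(1/\epsilon))$ samples. That learner has a classical state and no influence over its rows. We relax each restriction and find the exchange rate between memory, control of the rows, and samples.

Throughout, $\log$ has base two and $\sigma$ is uniform probability on $S^{d-1}$.

**Definition 1.1 (Aimed regression).** Let $B\ge0$. A law $\mu$ on $\mathbb R^d$ is *$B$-admissible* if its orthogonal projection onto every nonzero subspace has Lebesgue density at most one, and $\int|x|^2d\mu\le4^Bd$.

Draw $S\sim\sigma$. A learner has states $W_0,\dots,W_T$, each taking at most $2^M$ values, with $W_0$ independent of $S$. At step $t$, the state $W_{t-1}$ selects a $B$-admissible law, and the row $x_t$ is drawn from it. The label is $y_t=\langle x_t,S\rangle$. The next state is drawn from a Borel kernel given $(W_{t-1},x_t,y_t)$. A unit vector $\hat S$ is drawn given $W_T$, and the learner *succeeds* if $\arccos\langle\hat S,S\rangle\le\epsilon$. All rules may depend on $t$, the parameters, and an independent shared seed.

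The law $N(v,I_d)$ is $B$-admissible whenever $|v|^2\le(4^B-1)d$. Thus the learner can request any direction and receive it with relative perturbation about $2^{-B}$. The rows of [1] are $0$-admissible.

We assume $0<\epsilon\le1/10$ and put

$$A=\frac M{d^2},\qquad \ell=\log\frac1\epsilon,\qquad f_B(x)=\int_0^1u\,\bigl(x(1-u)-B\bigr)_+\,du=\frac{(x-B)_+^3}{6x^2}.$$

Let $\Delta$ be the unique $x\ge B$ with $f_B(x)=A$. Then $\max\{6A,B\}\le\Delta\le6A+3B$.

**Theorem 1.2 (Memory, aim and precision).** For each $0<\delta\le1$ there is $C_\delta$ such that, for $d\ge C_\delta$ and all $M,B,\epsilon$, every learner in Definition 1.1 with success probability at least $2/3$ satisfies

$$T+d\ \ge\ \frac{d\,\ell}{(1+\delta)\Delta+C_\delta}.$$

**Theorem 1.3 (A matching learner).** For each $0<\delta\le1$ there is $C_\delta$ with the following property. Suppose $d\ge C_\delta$, $M\ge C_\delta(d^2+d\ell)$ and $\ell\ge C_\delta\Delta$. Then some learner with $T\le(1+\delta)d\ell/\Delta$ succeeds on every signal with probability at least $1-e^{-d/C_\delta}$. Its rows have $B$-admissible laws $N(v_t,I_d)$ with means fixed in advance.

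A *quantum learner* keeps $M$ qubits, starting from a fixed state. At step $t$ it applies a channel that is a Borel function of the classical pair $(x_t,y_t)$. It obtains $\hat S$ from a final measurement.

**Theorem 1.4 (Quantum memory).** For each $0<\delta\le1$ there is $C_\delta$ such that the following holds for $d\ge C_\delta$. Let the rows be independent, with $B$-admissible laws $N(v_t,I_d)$ fixed in advance. A quantum learner with success probability $p$ satisfies

$$T+d\ \ge\ \frac{(p-d^{-1/2})\,d\,\ell}{(1+\delta)\Delta+C_\delta\log d}.$$

Letting $\delta\to0$ slowly gives the leading term.

**Corollary 1.5 (The exact rate).** Suppose $d\to\infty$, $A\to\infty$, $\Delta=o(\ell)$ and $\ell=o(Ad)$. The least horizon allowing success probability $2/3$ in Definition 1.1 is

$$(1+o(1))\,d\ell/\Delta .$$

If also $\Delta/\log d\to\infty$, the learners of Theorem 1.4 need the same horizon for success probability $1-o(1)$. For standard Gaussian rows, this common value for bits and qubits is $(1+o(1))\,d^3\ell/(6M)$.

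We do not determine the leading constant when $A$ and $B$ stay bounded. Theorem 1.4 does not cover adaptive aim, and it matches Theorem 1.3 only as $p\to1$.

### 1.1 Earlier work

Raz proved that parity learning needs quadratic memory or exponentially many samples [4]. For Gaussian regression with tiny noise, Sharan, Sidford and Valiant proved an $\Omega(d\log\log(1/\epsilon))$ sample bound for $d^2/4$ bits [5].

The closest predecessor is [1]. Its Proposition 5.3 yields the order $d\ell/(1+A)$, with an unspecified constant. Companion preprints treat $o(d^2)$ bits by conditional information [2] and by residual subspheres [3]; the latter obtains $T\ge2^{-16}d\ell$. These regression bounds concern standard Gaussian rows and classical states, and none identifies a leading constant.

For parity, quantum memory was treated by Liu, Raz and Zhan [6] and, up to quadratic size, by Hamoudi, Magniez, Vidick and Wu [7]. Such extensions are not automatic, since other tasks on classical data admit exponential quantum savings in space [8]. Perturbing a chosen row is in the spirit of smoothed analysis [9].

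**A consequence for other row laws.** Suppose the coordinates of a row are independent, with second moments at most one and densities at most $K$. By [10, Theorem 1.1], every $k$-dimensional projection has density at most $(CK)^k$, with $C$ absolute. Scaling rows and labels by $CK$ gives an admissible law with $B=O_K(1)$. Hence Theorem 1.2 applies with $\Delta=6A+O_K(1)$.

### 1.2 Why a cubic appears

Suppose a learner gains $\Delta$ bits of precision per $d$ samples, and keeps its last $d$ equations in triangular form. Each equation is $\Delta/d$ bits more accurate than the one before. An entry $ud$ places below the diagonal then needs $u\Delta$ bits, and aiming at coordinate axes makes the first $B$ of them vanish. The storage is

$$d^2\int_0^1(1-u)(u\Delta-B)_+\,du=d^2f_B(\Delta).$$

The two resources reinforce each other. Separately they give $\Delta=6A$ and $\Delta=B$, but $\Delta-B\sim(6AB^2)^{1/3}$ when $A\ll B$.

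### 1.3 Many backward arguments sharing one memory

From [1] we take the backward propagation of local mass bounds and the use of inverse Gram determinants. The expansion in independent copies goes back to [5]. In [1], one block length is fixed and each block is charged for the whole memory.

We run a backward argument for every block length $k$ and every phase. Each step is divided by a random weight that makes the local mass bound close exactly. The weights of all blocks ending at a given time obey one joint moment bound, so they share a single charge of $M$ bits. This sharing produces the exact constant.

These weights depend on a classical state. For qubits, Section 6 uses information conditional on an independent projection, a quantity taken from [2], and exchanges one direction at a time.

## 2 Local mass near a flag

Write $\mathbb B(z,r)$ for a closed Euclidean ball. Constants $C$ are absolute. Fix an integer $\gamma\ge8$ with $D=d-2-\gamma\ge1$. For $1\le k\le D$ put $\beta_k=D+1-k$, so that $k+\gamma+\beta_k=d-1$.

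Call a Borel function $h:S^{d-1}\to[0,\epsilon^{-\beta_k}]$ *$k$-regular* if

$$\int_{\mathbb B(z,r)}h\,d\sigma\le r^{k+\gamma}\qquad(z\in\mathbb R^d,\ r>0).$$

Taking $\mathbb B(0,1)$ shows that $\int h\,d\sigma\le1$.

**Lemma 2.1 (Balls and outputs).** Every ball satisfies $\sigma(\mathbb B(z,r))\le r^{d-1}$. For any fixed output law, $\epsilon^{-\beta_k}$ times its success probability at signal $s$ is a $k$-regular function of $s$.

*Proof.* For $r<1$, the ball meets the sphere in a cap smaller than a hemisphere, whose angular radius has sine at most $r$. The mass of this cap is at most

$$\int_0^r\frac{u^{d-2}\,du}{\sqrt{1-u^2}}\Big/\int_0^1\frac{u^{d-2}\,du}{\sqrt{1-u^2}}\le r^{d-1}.$$

The case $r\ge1$ is trivial. The successful mass in a ball is therefore at most $\min\{r,\epsilon\}^{d-1}\le\epsilon^{\beta_k}r^{k+\gamma}$. ∎

**Lemma 2.2 (Inverse distances to a flag).** Let $h$ be $k$-regular and $s\in S^{d-1}$. For arbitrary vectors $b_1,\dots,b_{k-1}$, put $V_i=\operatorname{span}(b_1,\dots,b_i)$ and $V_0=\{0\}$. Then

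$$\int\frac{h(s')\,\sigma(ds')}{|s'-s|^\gamma\prod_{i=0}^{k-1}\operatorname{dist}(s'-s,V_i)}\le\Gamma:=2(\ell+5)\,24^d\,(1+d/\gamma)^{d/2}.$$

*Proof.* Enlarging the subspaces increases the integrand, so assume $\dim V_i=i$. Put $\nu=h\sigma$. Regularity, Lemma 2.1 and $\beta_k\ge1$ give

$$\nu(\mathbb B(z,r))\le r^{k+\gamma}\min\{1,r/\epsilon\}.$$

Outside a null set, classify $u=s'-s$ by the powers of two $r_i$ with $r_i/2<\operatorname{dist}(u,V_i)\le r_i$. Then $2\ge r_0\ge\dots\ge r_{k-1}=:r$. Write $r_0=2^mr$.

Use orthonormal coordinates $u_1,\dots,u_{k-1}$ on $V_{k-1}$ adapted to the flag. Grouping the indices with equal radii gives

$$\sum_{i=1}^{k-1}u_i^2/r_{i-1}^2\le m+1.$$

This ellipsoid has all semiaxes at least $r$. By volume comparison it has an $r$-net of size at most $(3\sqrt{m+1})^k\prod_{i<k}(r_i/r)$. Balls of radius $2r$ about the net cover the class, which thus contributes at most

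$$4^{k+\gamma}3^k(m+1)^{k/2}2^{-\gamma m}\min\{1,2r/\epsilon\}.$$

There are at most $2^{k+m}$ classes with given $r$ and $m$. The last factor sums over $r$ to at most $\ell+5$. Finally,

$$(m+1)^{k/2}\le(1+k/\gamma)^{k/2}e^{\gamma m/2},\qquad 2(\sqrt e/2)^\gamma\le\tfrac12 .$$

Summing over $m$ proves the bound. ∎

## 3 One window of rows

Fix a seed for which the learner succeeds with probability at least $2/3$. Extend the run before step $1$ and after step $T$ by idle steps, which draw standard Gaussian rows and leave the state unchanged. Let $X_t^k$ be the matrix with rows $x_{t-k+1},\dots,x_t$.

For a $k\times d$ matrix $X$, define

$$\mathcal Gh(X,s)=\liminf_{\eta\to0}\,(2\eta)^{-k}\int\mathbf 1\{\|X(s'-s)\|_\infty\le\eta\}\,\frac{h(s')}{|s'-s|^\gamma}\,\sigma(ds'),$$

where $\eta$ runs through reciprocals of integers. This function is jointly Borel. Put

$$\kappa_k=2^{\gamma+Bk}(2\pi ed/k)^{k/2}.$$

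**Lemma 3.1 (A weighted backward step).** Suppose $h_{w'}$ is $k$-regular for every value $w'$ of $W_t$. Start the learner from any state $w$ at time $t-k$, with signal $s$. Then

$$h'(s)=\mathbb E\,\frac{h_{W_t}(s)}{\kappa_k\bigl(1+\mathcal Gh_{W_t}(X_t^k,s)\bigr)}$$

is $k$-regular.

*Proof.* Clearly $h'\le\epsilon^{-\beta_k}$. Number the steps of the window $1,\dots,k$. With $w_0=w$ and $w_k=w'$, put

$$q(X,w'\mid y)=\sum_{w_1,\dots,w_{k-1}}\prod_{i=1}^k\mu_{i,w_{i-1}}(x_i)\,P_i(w_i\mid w_{i-1},x_i,y_i),$$

where $\mu$ denotes the row densities and $P$ the transition kernels. For signal $s$, the rows and final state have density $q(X,w'\mid Xs)$.

Fix a ball $\mathbb B=\mathbb B(z,r)$, a state $w'$ and a full-rank $X$. Since $k<d$, the image of $\mathbf 1_{\mathbb B}h_{w'}\sigma$ under $X$ is absolutely continuous. By Lebesgue differentiation, the lower limit $\phi$ of its cube averages is a density. It vanishes off $X\mathbb B$, and

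$$\mathcal Gh_{w'}(X,s)\ge(2r)^{-\gamma}\phi(Xs)\qquad(s\in\mathbb B).$$

The density therefore cancels when we pass from $s$ to $y=Xs$:

$$\int_{\mathbb B}h'\,d\sigma\le\frac{(2r)^\gamma}{\kappa_k}\sum_{w'}\iint\mathbf 1\{y\in X\mathbb B\}\,q(X,w'\mid y)\,dy\,dX.\tag{1}$$

By Gram–Schmidt, $y\in X\mathbb B$ exactly when $\sum_i\zeta_i^2\le r^2$, where $\zeta_i=(y_i-m_i)/\rho_i$. Here $m_i$ depends on $x_1,\dots,x_i,y_1,\dots,y_{i-1}$, and $\rho_i\le|x_i|$ is the distance from $x_i$ to the span of the earlier rows. Bound the indicator by

$$\prod_{i=1}^k\exp\Bigl(\frac12-\frac{k\zeta_i^2}{2r^2}\Bigr).$$

Now sum and integrate in the order $w_k,y_k,x_k,w_{k-1},\dots$. Each step contributes at most $r\sqrt{2\pi e/k}\;\mathbb E|x_i|\le r\,2^B\sqrt{2\pi ed/k}$. So (1) is at most $r^{k+\gamma}$. ∎

Memory plays no part in that step. It will enter through a sum over states in the next bound.

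**Lemma 3.2 (All window lengths together).** Let $n\le D$, and let $h_k$ be a fixed $k$-regular function for each $k\le n$. For every signal $s$ and time $t$,

$$\mathbb E\Bigl[\prod_{k=1}^n\bigl(1+\mathcal Gh_k(X_t^k,s)\bigr)\Bigm|S=s\Bigr]\le(1+\Gamma)^n.$$

*Proof.* Expand the product and consider the term indexed by $\mathcal I\subset\{1,\dots,n\}$. By Fatou's lemma it suffices to bound this term at each fixed $\eta$. Introduce an integration variable $s_k$ for each $k\in\mathcal I$, and put $u_k=s_k-s$. Put $u_k=0$ for $k\notin\mathcal I$.

The $j$th most recent row must satisfy $|\langle x,u_k\rangle|\le\eta$ for all $k$ in $\mathcal I_j=\mathcal I\cap[j,n]$. Given the past, its projection onto the span of these vectors has density at most one. So the conditional probability is at most

$$\frac{(2\eta)^{|\mathcal I_j|}}{\operatorname{Vol}(u_k:k\in\mathcal I_j)}=\prod_{k\in\mathcal I_j}\frac{2\eta}{\operatorname{dist}(u_k,\operatorname{span}(u_j,\dots,u_{k-1}))},$$

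where $\operatorname{Vol}$ is the square root of the Gram determinant.

Multiply over $j$. The powers of $\eta$ cancel, and the term is at most

$$\int\prod_{k\in\mathcal I}\frac{h_k(s_k)\,\sigma(ds_k)}{|u_k|^\gamma\prod_{j=1}^k\operatorname{dist}(u_k,\operatorname{span}(u_j,\dots,u_{k-1}))}.$$

Integrate in decreasing order of $k$. Lemma 2.2, with $b_i=u_{k-i}$, bounds each integral by $\Gamma$. ∎

## 4 From windows to the main lower bound

**Proposition 4.1.** For every $1\le n\le D$,

$$\ell\sum_{k=1}^nk\beta_k\le(T+d)\Bigl[M+B\sum_{k=1}^nk+Cd^2\log\Bigl(2+\frac d\gamma\Bigr)+d\log(\ell+5)\Bigr].$$

*Proof.* For $t\ge T$, let $h_{t,k,w}$ be $\epsilon^{-\beta_k}$ times the success function of the output law at $w$. For earlier times, define $h_{t-k,k,\cdot}$ from $h_{t,k,\cdot}$ by Lemma 3.1. All these functions are $k$-regular. Along the actual run, put

$$Z_{t,k}=\kappa_k\bigl(1+\mathcal Gh_{t,k,W_t}(X_t^k,S)\bigr)\ge1.$$

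Let $\mathbb E'$ denote expectation conditional on success. Jensen's inequality gives $\mathbb E'\log Z\le1+\log\mathbb EZ$ for $Z\ge0$. Apply Lemma 3.2 to each of the at most $2^M$ values of $W_t$ and add the results. We obtain

$$\sum_{k=1}^n\mathbb E'\log Z_{t,k}\le1+M+n\log(1+\Gamma)+\sum_{k=1}^n\log\kappa_k.\tag{2}$$

Next fix $k$ and a residue class $\mathcal R$ modulo $k$ within $\{1,\dots,T+k-1\}$. Given $S$, the run is Markov. Unrolling the recursion down to a time $t\le0$, where the state is independent of $S$, shows that

$$\mathbb E\Bigl[\epsilon^{-\beta_k}\mathbf 1_{\rm success}\prod_{t\in\mathcal R}Z_{t,k}^{-1}\Bigr]\le1.$$

Hence $\beta_k\ell\le1+\sum_{t\in\mathcal R}\mathbb E'\log Z_{t,k}$. Adding over the $k$ classes gives

$$k\beta_k\ell\le k+\sum_{t=1}^{T+d}\mathbb E'\log Z_{t,k}.$$

Sum over $k$, use (2), and insert the values of $\Gamma$ and $\kappa_k$. ∎

**Lemma 4.2 (Extracting the cubic).** Let $0<\delta\le1$ and $x,H\ge0$, and let $D\ge1$ be an integer. Suppose that for all $1\le n\le D$,

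$$\sum_{k=1}^nk\Bigl(x\,\frac{D+1-k}D-B\Bigr)\le D^2\bigl((1+\delta)A+H\bigr).$$

Then $x\le(1+\delta)\Delta+16H/\delta^2$.

*Proof.* We may write $x=(1+\delta)\Delta+y$ with $y>0$. Take $n$ to be the last index with a positive summand. Comparing the $k$th summand with the integrand of $f_B$ on $[(k-1)/D,k/D]$ shows that the sum is at least $D^2f_B(x)$.

For $u\le\delta/2$ we have $(1+\delta)\Delta(1-u)\ge B$. Therefore

$$f_B(x)\ge f_B((1+\delta)\Delta)+y\int_0^{\delta/2}u(1-u)\,du\ge(1+\delta)A+\frac{y\delta^2}{16}.\qquad∎$$

*Proof of Theorem 1.2.* Summing Lemma 2.1 over the final states gives

$$2/3\le2^M\epsilon^{d-1}.\tag{3}$$

Thus $\ell\le M+1$, and $d\log(\ell+5)\le Cd^2+M/d$.

Take $\gamma=\lceil\delta d/10\rceil$. For large $d$ we have $(1+1/d)d^2\le(1+\delta)D^2$. Proposition 4.1 then gives the hypothesis of Lemma 4.2, with $x=D\ell/(T+d)$ and $H$ depending only on $\delta$. Since $d\le(1+\delta)D$, the theorem follows on replacing $\delta$ by $\delta/3$. ∎

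**Recovering the theorem of [1].** That model also allows completed-measurable rules and early stopping. The rules have Borel versions by [1, Lemma 5.2], and the stopping index can be stored in $\lceil\log(T+2)\rceil$ extra bits.

If $T\le2^d$, this raises $A$ by at most one. Theorem 1.2 and the bound $T>d/4$ from [1, (32)] then give $T\ge c_Ad\ell$. If $T>2^d$, then (3) already gives $d\ell\le C(Ad^2+\log T)\le C_AT$.

## 5 A matching learner

The learner is a pipelined form of iterative refinement [11]. It stores equations of different ages to different accuracies.

In this section $d=nr$, and $d\times d$ matrices are divided into $n\times n$ blocks. We write $Y_i$ for the $i$th block row of $Y$, and $\|\cdot\|$ for the operator norm.

**Lemma 5.1 (Graded rounding).** Let $\lambda\ge1$, $\eta>0$ and $\eta_i=\eta(8n)^{n-i}$, and suppose $\eta_0\le1/(8n)$. There is a set $\mathcal L$ of matrices with

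$$\log|\mathcal L|\le r^2\sum_{g=1}^{n-1}(n-g)\log(1+2\eta_0\lambda^g)$$

and the following property. If $\|Y_i-I_i\|\le\eta_i$ for all $i$, then some $L\in\mathcal L$ satisfies $\|L_i-I_i\|\le\eta_{i-1}$ for all $i$, and

$$\max_i\lambda^i|L_iu|\le2n^2\max_i\lambda^i|Y_iu|\qquad(u\in\mathbb R^d).$$

*Proof.* The principal submatrix $Y^{(i)}$ on blocks $i,\dots,n$ is within $2\eta_i\le1/2$ of the identity. Let $Z_i$ be the first block row of $(Y^{(i)})^{-1}[Y_i;\dots;Y_n]$. Then $Z$ is block lower triangular with identity diagonal. Its off-diagonal blocks in row $i$ have norm at most $4\eta_i$, and

$$\lambda^i|Z_iu|\le2n\max_j\lambda^j|Y_ju|.$$

For $j<i$, fix a $\lambda^{j-i}$-net, containing zero, of the operator-norm ball of radius $8\eta_i$. By volume comparison it needs at most $(1+16\eta_i\lambda^{i-j})^{r^2}$ points. Let $\mathcal L$ consist of the block unit lower triangular matrices with blocks in these nets.

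Start from $Z_i$. For $j=i-1,\dots,1$, subtract $N_jZ_j$, where $N_j$ is the current block $(i,j)$ minus its nearest net point. This leaves the blocks already rounded unchanged. By induction the current block has norm at most $4\eta_i+n\cdot8\eta_i\cdot4\eta_1\le8\eta_i$, so $\|N_j\|\le\min\{\lambda^{j-i},8\eta_i\}$.

The resulting row $L_i$ is within $8n\eta_i=\eta_{i-1}$ of $I_i$. It also satisfies $\lambda^i|L_iu|\le n\max_j\lambda^j|Z_ju|$. ∎

*Proof of Theorem 1.3.* It suffices to obtain the factor $1+O(\delta)$ for small $\delta$. Let $K$ denote constants depending only on $\delta$, and put

$$n=\lceil100\delta^{-4}\rceil,\qquad\Delta'=(1-\delta)\Delta,\qquad\lambda=2^{\Delta'/n}.$$

Since $\Delta\ge6A\ge6C_\delta$, we may make $\lambda$ as large as needed. To arrange $n\mid d$, append fewer than $n$ zero coordinates to the signal and simulate their row entries.

There are two modes. If $B$ exceeds a large constant depending on $\delta$, use the *aimed* mode, with $R=2^{B-1}$ and $\eta=C/R$. Otherwise use the *plain* mode, with $R=1$ and $\eta=(8n)^{-n-1}$. In both modes $\eta_0\le1/(8n)$ and $\eta_0\le K2^{-B}$.

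*The invariant.* The learner stores a vector $z$, an orthogonal matrix $O$, and $L\in\mathcal L$ with $\|L_i-I_i\|\le\eta_{i-1}$. The matrix $F=LO$ has singular values in $[1/2,2]$. For a scale $\tau$ following a fixed schedule, the learner maintains

$$|F_i(s-z)|\le\tau\lambda^{-i}\qquad(1\le i\le n).\tag{4}$$

In particular $|s-z|\le K\tau/\lambda$. Initially $z=0$, $L=O=I$ and $\tau=\lambda^n$.

*Reading a batch.* In the aimed mode, $O$ is a cyclic shift of the block rows of $I$, determined by the stage. Read $r$ rows $X=R\sqrt d\,O_1+G$, where $G$ is standard Gaussian. These laws are admissible. In the plain mode, read $m=\lceil(1+\delta)r\rceil$ rows $X=G$.

As the rows arrive, round the entries of $G$ to multiples of $R\lambda^{-n}$, obtaining $\tilde X$. Round the residuals $X(s-z)$ to multiples of $\tau\lambda^{-n-1}$, obtaining $\tilde y$.

The errors in the entries are independent, symmetric, and bounded by $\min\{R\lambda^{-n},|G_{ij}|\}$. A matrix with at most $d$ rows and columns, and independent centered entries of subgaussian norm at most $a$, has norm at most $Ca\sqrt d$ with probability $1-2e^{-d}$ [12, Theorem 4.4.5]. Hence, except with probability $Ke^{-d/K}$, every row of $G$ has length at most $2\sqrt d$, and

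$$\|G\|\le C\sqrt d,\qquad\|X-\tilde X\|\le C\sqrt d\,\min\{R\lambda^{-n},1\}.$$

In the aimed mode let $\Pi=I/(R\sqrt d)$.

In the plain mode, let the columns of $V$ be an orthonormal basis of $\ker[F_2;\dots;F_n]$, and let $\Pi=(\tilde XV)^+$. The Gaussian matrix $GV$ has least singular value at least $\sqrt m-\sqrt r-t$ with probability $1-e^{-t^2/2}$ [13, Theorem II.13]. So $\tilde XV$ has least singular value at least $\sqrt d/K$, except with probability $e^{-d/K}$.

In both modes $\|\Pi\|\le K/(R\sqrt d)$. Thus $P=\Pi\tilde X$ and $b=\Pi\tilde y$ satisfy

$$\|P\|\le K,\qquad|P(s-z)-b|\le K\tau\lambda^{-n-1}.$$

*Updating.* Put $F'=[F_2;\dots;F_n;P]$. We have $\|P-O_1\|\le\eta$ in the aimed mode and $PV=I$ in the plain mode. Either way $\|F'^{-1}\|\le K$. Setting $z'=z+F'^{-1}(0,\dots,0,b)$ gives

$$|F_i'(s-z')|\le K\tau\lambda^{-i-1}\qquad(1\le i\le n).\tag{5}$$

In the aimed mode take $O'=[O_2;\dots;O_n;O_1]$ and $Y=F'O'^{\mathsf T}$.

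In the plain mode factor $F'=UO''$, with $U$ upper triangular and $O''$ orthogonal. Since $U^{-1}$ is upper triangular with norm at most $K$, (5) also holds for $O''$. Choose $O'$ within $\eta$ of $O''$ from a fixed net of $K^{d^2}$ orthogonal matrices, and take $Y=O''O'^{\mathsf T}$.

Lemma 5.1 applies to $Y$ in both modes and supplies the new $L$. Round $z'$ to within $\tau\lambda^{-n-1}$. Then (4) holds again, with $\tau$ replaced by $K\tau/\lambda$.

*Samples.* After $(1+O(\delta))n\ell/\Delta$ stages we have $|s-z|\le\epsilon/2$, and $z/|z|$ succeeds. This uses $(1+O(\delta))d\ell/\Delta$ rows. There are at most $Kd$ stages because $\ell\le Ad\le\Delta d$. The total failure probability is therefore at most $Kde^{-d/K}$. If a register overflows on a failure event, the learner stores a default value.

*Memory.* Since $B\le\Delta\le\ell$, the vectors $z$ and $\tilde y$ need $Cd\ell+Kd\log d$ bits. Counting lattice points in a ball shows that each rounded row needs $d((\Delta'-B)_++K)$ bits. The sum in Lemma 5.1 is controlled by a Riemann sum of the unimodal function $(1-u)(u\Delta'-B)_+$. The total is at most

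$$d^2\Bigl[f_B(\Delta')+\frac{4(\Delta'-B)_+}n+K\Bigr]+Cd\ell.$$

Here $f_B(\Delta')\le(1-\delta)A$. If $\Delta'>B$, then $A=f_B(\Delta)\ge\delta^3\Delta/6$, so the middle term is at most $\delta A/4$. For large $C_\delta$, the remaining terms and the padding also fit within $M$. ∎

## 6 Quantum memory

For a quantum register $Q$ and a classical variable $Z$, let $H(Q|Z)$ be the mean von Neumann entropy of the conditional state. Put $I(Z';Q|Z)=H(Q|Z)-H(Q|Z,Z')$, which lies in $[0,M]$.

We use the chain rule, data processing, and the nonnegativity and joint convexity of relative entropy [14, Chapter 11]. Joint convexity implies

$$I(Z';Q|Z)\le I(Z';Q|Z,Z'')\quad\text{if $Z',Z''$ are independent given $Z$.}\tag{6}$$

Write $\mathsf h$ for differential entropy and $P_E$ for orthogonal projection. We abbreviate $E+\mathbb Re$ to $E+e$.

### 6.1 Exchanging one direction

The Fourier step below is a matrix-valued version of Bourgain's proof [15] of Córdoba's planar Kakeya maximal estimate.

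**Lemma 6.1 (Exchange).** Let $(Y,\theta)$ be independent of $S\sim\sigma$, with $|\theta|<\pi/2$ and $\mathsf h(\theta|Y)$ finite. Suppose $Y$ determines a subspace $E$ of dimension at most $d-4$, and orthonormal vectors $e,e'\perp E$. Put $u=e\sin\theta+e'\cos\theta$. Every $M$-qubit register $Q$ correlated with these variables satisfies

$$I(S;Q|Y,P_{E+e}S)\le I(S;Q|Y,\theta,P_{E+u}S)+I(\theta;Q|Y,S)-\mathsf h(\theta|Y)+\log(M+d)+C.$$

*Proof.* Put $\omega=(Y,P_ES)$ and

$$z=(a,b)=\frac{(\langle e,S\rangle,\langle e',S\rangle)}{|P_{E^\perp}S|},\qquad y=a\sin\theta+b\cos\theta.$$

The point $z$ is independent of $(\omega,\theta)$. It has a rotation-invariant density at most $d$ on the unit disk. In particular, $y$ given $(\omega,\theta)$ has the law of $a$.

Given $\omega$, let $\rho_{z\theta}$ be the conditional state of $Q$ multiplied by the Lebesgue density of $(z,\theta)$. Let $\rho_z,\rho_a,\rho_{\theta y}$ be its marginals. For each of the four, put

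$$\mathcal H_\bullet=\mathbb E_\omega\int\operatorname{tr}\rho_\bullet\log\rho_\bullet=-\mathsf h(\bullet|\omega)-H(Q|\omega,\bullet).$$

Let $\psi=\rho_{\theta y}^{1/2}$ and $U(z)=\int\psi(\theta,a\sin\theta+b\cos\theta)\,d\theta$. For almost every $z$, joint convexity gives

$$\int\operatorname{tr}\rho_{z\theta}(\log\rho_{z\theta}-\log\psi)\,d\theta\ge\operatorname{tr}\rho_z(\log\rho_z-\log U).$$

Integrating and doubling,

$$\mathcal H_{\theta y}\le2(\mathcal H_{z\theta}-\mathcal H_z)+\mathbb E_\omega\int\operatorname{tr}\rho_z\log U^2\,dz.\tag{7}$$

We bound $U^2$ by a function of $a$ plus a small remainder. Fix $\omega$, and put $N=2^M$ and $K=dN$. Let $\hat\psi(\theta,r)$ be the Fourier transform in $y$, so that $\iint\|\hat\psi\|_{\rm HS}^2=1$. Split $U=U_0+U_1+U_2$ according to the ranges $|r|\le1$, $1<|r|\le K$ and $|r|>K$. Each part is Hermitian.

On its frequency range, each part has planar Fourier transform $\hat\psi(\theta,r)/|r|$ at $\zeta=r(\sin\theta,\cos\theta)$. Hence $\int|\zeta|\,\|\hat U_i\|_{\rm HS}^2\,d\zeta\le1$, and in particular

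$$\int\operatorname{tr}U_2^2\,dz\le1/K.$$

For the other parts use the operator Cauchy–Schwarz inequality $(\int F)^*(\int F)\preceq(\int c^{-1})\int c\,F^*F$, valid for positive scalar weights $c$. With $c=1$ it gives $U_0^2\preceq w_0$ for a constant matrix of trace at most $2\pi$.

Let $\tilde U_1(a,\zeta_2)$ be the Fourier transform of $U_1$ in $b$. With $c=\max\{1,|\zeta_2|\}$ on $[-K,K]$, we get

$$U_1(a,b)^2\preceq w_1(a):=2(1+\ln K)\int c\;\tilde U_1^*\tilde U_1\,d\zeta_2.$$

Since $c\le|\zeta|$ on the support of $\hat U_1$, Plancherel's theorem gives $\int\operatorname{tr}w_1\,da\le2(1+\ln K)$.

Put $w=w_0+w_1+I/N$, so that $U^2\preceq3(w+U_2^2)$. The logarithm is operator monotone. Thus $\log(w+U_2^2)-\log w$ is positive semidefinite, and its trace is at most $2N\operatorname{tr}U_2^2$. Because $\rho_z\preceq dI$,

$$\int\operatorname{tr}\rho_z\log U^2\le C+\int\operatorname{tr}\rho_a\log w\le C+\int\operatorname{tr}\rho_a\log\rho_a+\log\int_{-1}^1\operatorname{tr}w\,da.$$

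The last step is nonnegativity of relative entropy. Insert this in (7). The terms $\mathsf h(a)$ cancel, leaving

$$H(Q|\omega,a)-H(Q|\omega,\theta,y)\le2I(\theta;Q|\omega,z)-\mathsf h(\theta|Y)+\log(M+d)+C.$$

By (6), $I(\theta;Q|\omega,z)\le I(\theta;Q|Y,S)$. Subtracting $I(\theta;Q|Y,S)=H(Q|Y,S)-H(Q|Y,\theta,S)$ from both sides proves the lemma. ∎

In our applications, $u$ is the direction of $P_{E^\perp}x$, where $x$ is Gaussian with identity covariance. The variable $Y$ consists of data independent of $x$, which determine $E$ and $e$, together with $x'=P_{(E+e)^\perp}x$. Then $e'=x'/|x'|$ and $\tan\theta=\langle x,e\rangle/|x'|$.

Unconditionally, $\theta$ will be the latitude of a uniform direction in $E^\perp$, so $\mathbb E\log(1/\cos\theta)\le1$. A change of variables gives

$$-\mathsf h(\theta|Y)=\mathbb E\log\frac{|P_{E^\perp}x|}{\cos\theta}-\frac12\log(2\pi\mathrm e)\le\frac12\log\mathbb E|x|^2.\tag{8}$$

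### 6.2 Summing the exchanges

*Proof of Theorem 1.4.* Let $Q_t$ be the memory after step $t$, with idle steps added as in Section 3. Draw independent standard Gaussian vectors $G=(G_1,\dots,G_d)$, unseen by the learner. Put $D=d-3$ and fix $n\le D$. For $0\le j\le k\le n$, define

$$J_t(j,k)=I(S;Q_t\mid G,X_t^j,P_FS),$$

where $F$ is spanned by the rows of $X_t^j$ and $G_1,\dots,G_{k-j}$. Put $\Lambda=2\log(M+d)+C$.

*Replacing one observed row.* Fix $j\ge1$ and let $x=x_{t-j+1}$. Apply Gram–Schmidt to the rows of $X_t^{j-1}$, followed by $G_1,G_2,\dots$, to obtain a basis $e_1,\dots,e_d$. Write $x=\sum_i\xi_ie_i$.

For $j\le k\le n$, apply Lemma 6.1 and (8) with

$$E=\operatorname{span}(e_1,\dots,e_{k-1}),\qquad e=e_k,\qquad Y=(G,X_t^{j-1},\xi_{>k}).$$

The latitude condition holds because $(e_j,\dots,e_d)$ is a uniform frame of its span, independent of $x$. The spaces $E+e$ and $E+u$ are those defining $J_t(j-1,k)$ and $J_t(j,k)$. Using (6) on both sides,

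$$J_t(j-1,k)\le J_t(j,k)+I(\xi_k;Q_t\mid G,X_t^{j-1},\xi_{>k},S)+B+\Lambda.$$

Sum over $k$ and $j$. By the chain rule, the information terms total at most $I(X_t^n;Q_t|G,S)\le M$. Therefore

$$\sum_{k=1}^n\bigl[J_t(0,k)-J_t(k,k)\bigr]\le M+(B+\Lambda)\sum_{k=1}^nk.\tag{9}$$

*Moving back one step.* For $j\ge1$, the conditioning in $J_t(j,k)$ determines $(x_t,y_t)$. Replacing $Q_t$ by $Q_{t-1}$ can thus only increase it.

Let $E$ be spanned by the rows of $X_{t-1}^{j-1}$ and $G_1,\dots,G_{k-j}$, and let $e$ be the direction of $P_{E^\perp}x_t$. Apply Lemma 6.1 and (8) to $Q_{t-1}$, with $x=G_{k-j+1}$ and $Y=(X_t^j,G_1,\dots,G_{k-j},x')$. Now $I(\theta;Q_{t-1}|Y,S)=0$.

By (6) we may condition the right side on all of $G$. We may then drop $x_t$, which is independent of everything that remains. So $J_t(j,k)\le J_{t-1}(j-1,k)+\Lambda$, and by iteration

$$J_t(k,k)\le J_{t-k}(0,k)+k\Lambda.$$

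Insert this in (9) and sum over $1\le t\le T+d$. The quantity $J_t(0,k)$ vanishes for $t\le0$ and is constant for $t\ge T$. The sum telescopes to

$$\sum_{k=1}^nkJ_T(0,k)\le(T+d)\Bigl[M+(B+2\Lambda)\sum_{k=1}^nk\Bigr].\tag{10}$$

*Information needed for success.* We may assume $\ell>\log d$ and $p':=p-d^{-1/2}>0$. Given $(G,P_FS)$, the signal is uniform on a sphere of dimension $d-1-k$. Its radius is below $1/d$ with probability at most $\mathbb P(|S_1|<1/d)\le d^{-1/2}$.

Consider the event that the learner succeeds and this radius is at least $1/d$. It has probability at least $p'$. If $\hat S$ and $S$ were conditionally independent, Lemma 2.1 would bound its probability by $(d\epsilon)^{d-1-k}$. Data processing gives

$$J_T(0,k)\ge p'(d-1-k)(\ell-\log d)-1.$$

Also $\Lambda\le\delta A/10+K\log d$, with $K$ depending only on $\delta$. For large $d$, (10) therefore gives the hypothesis of Lemma 4.2, with

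$$x=\frac{Dp'(\ell-\log d)}{T+d},\qquad H=O_\delta(\log d).$$

Rearranging, and replacing $\delta$ by $\delta/3$, proves the theorem. ∎
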